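# The Pathwise Cost of Estimation: An Almost-Sure Convolution Theorem and Matching Bounds on Superefficiency

Claude

*Autonomous unpublished manuscript*

## Abstract

A continuously monitored estimate is judged by its whole trajectory, whereas classical efficiency theory describes its distribution at one sample size. We develop the almost-sure counterpart of Hájek–Le Cam theory at the scale $\sqrt{2\log\log n/n}$. Our main result is an identity valid for every estimator sequence. At almost every parameter, the almost-sure cluster set of the normalized error is a union of translated information ellipsoids. Their centers record how the estimator departs from maximum likelihood, and their radii record how often. A bounded error sequence therefore always has a full information ellipsoid in its cluster set, and no estimator improves on the iterated-logarithm law of maximum likelihood. The identity needs only a locally quadratic log-likelihood along the observed path, so it covers dependent data and adaptive designs. For regular i.i.d. models we also determine the size of the exceptional set. In dimension one it has packing dimension zero. An improvement by a factor $c<1$ is confined to countably many sets of metric entropy $O((\log(1/r))^{\gamma})$, for every $\gamma>c^2$, and the exponent $c^2$ is attained.

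## 1 Introduction

The sample mean makes errors of order $\sqrt{\log\log n/n}$ infinitely often, and an analyst who keeps watching will see them. Shihab and Habib (2026) turn this into a finite-horizon lower bound for Gaussian certificates and attribute the iterated logarithm to the number of independent geometric time scales. Their certificates are rectangles centered at the sample mean. An unrestricted procedure has more freedom. It can use the order of the data, recenter after a suspicious run, change the shape of its confidence set, and choose what to measure next. We ask which error trajectories this freedom can produce.

The answer requires a measure of how often something happens along one path. Divide time into dyadic epochs, and give a set of times the exponent $\kappa$ if it meets about $K^\kappa$ of the first $K$ epochs. The spectrum $\Phi_Y(y)$ of a sequence $Y_n$ is the exponent of its visits to small neighborhoods of $y$.

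Two principles drive the analysis. Under *independence*, the normalized maximum likelihood error is unrelated, on the scale of exponents, to everything the analyst can observe. Under *overlap*, a procedure that tracks two nearby parameters must risk abandoning one of them in the time window where they become distinguishable.

The first principle yields the main theorem. In a smooth i.i.d. model, let $T_n$ be any estimator and $\hat\theta_n$ a consistent maximum likelihood estimator. Put $w_n=\sqrt{2\log\log n/n}$ and $D_n=(T_n-\hat\theta_n)/w_n$. For almost every $\theta$, almost surely,

$$
\operatorname{Clust}\Big(\frac{T_n-\theta}{w_n}\Big)=\bigcup_{v\in\operatorname{Clust}(D_n)}\big\{v+u:\ u^\top I_\theta u\le\Phi_D(v)\big\},
$$

where Clust is the set of subsequential limits and $I_\theta$ is the Fisher information. No regularity is required of $T_n$. The identity gives the sharp efficiency bound in every norm and characterizes the estimators that attain it in the information norm.

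The same principle settles three monitoring questions at almost every parameter. Data-dependent inspection costs exactly the exponent of the epochs inspected. Every eventually correct confidence sequence nearly contains the Wald ellipsoid throughout most epochs. In Gaussian linear regression, the exact iterated-logarithm law survives arbitrary adaptive choice of bounded covariates.

The second principle replaces "almost every" by a much finer statement. Beating the $j$th largest efficient standard deviation confines a $d$-dimensional parameter to a set of packing dimension at most $d-j$. At $j=d$ there is a continuous tradeoff between the improvement and the entropy of the exceptional set. Explicit Gaussian constructions show that these bounds are sharp.

## 2 Setup and Related Work

Let $\Theta\subset\mathbb R^d$ be open. The data, including any randomization and design choices, generate a filtration $(\mathcal F_n)$. On $\mathcal F_n$, the laws $P_\theta$ have densities $L_n(\theta)$ with respect to a common $\sigma$-finite measure, jointly measurable in the parameter and the data. Independence is not assumed.

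A *clock* is an adapted nondecreasing sequence $t_n\ge16$. Unless stated otherwise, $t_n=\max(n,16)$. Put

$$
\ell_n=\log\log t_n,\qquad w_n=\sqrt{2\ell_n/t_n},
$$

so that $w_n$ is nonincreasing. Epoch $k\ge4$ is $\{n:2^k\le t_n<2^{k+1}\}$, and $\ell_n=\log k+O(1)$ on it. Write $|u|_H^2=u^\top Hu$ and $\mathcal E_H=\{u:|u|_H\le1\}$. An *inspection set* is a random set of times $N$ with $\{n\in N\}\in\mathcal F_n$.

**Definition 1 (Frequency exponent and spectrum).** Suppose $t_n\to\infty$. For $N\subset\mathbb N$, let

$$
\Sigma_s(N)=\sum_{k:\ N\text{ meets epoch }k}k^{-s},\qquad \kappa(N)=\inf\{s\in\mathbb R:\Sigma_s(N)<\infty\}.
$$

The spectrum of a Euclidean sequence $Y_n$ is $\Phi_Y(y)=\inf_{\varepsilon>0}\kappa\{n:|Y_n-y|<\varepsilon\}$.

Finite sets have exponent $-\infty$, infinite sets have exponent in $[0,1]$, and $\kappa(N\cup N')=\max\{\kappa(N),\kappa(N')\}$. If $t_{n+1}/t_n$ is bounded, then $\kappa(\mathbb N)=1$. The spectrum is upper semicontinuous and is nonnegative exactly on $\operatorname{Clust}(Y_n)$. For nonempty compact $F$, a finite cover gives

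$$
\kappa\{n:Y_n\in F\}\le\max_F\Phi_Y. \tag{1}
$$

**Definition 2 (Quadratic path).** Fix adapted centers $\hat\theta_n\in\Theta$ and adapted symmetric matrices $J_n$, and put $U_n=(\hat\theta_n-\theta)/w_n$. A path is *quadratic at $\theta$* if $t_n\to\infty$, $U_n$ is bounded, the eigenvalues of $J_n$ eventually stay in a compact subset of $(0,\infty)$, and

$$
\frac1{\ell_n}\log\frac{L_n(\theta+w_nh)}{L_n(\theta)}=|U_n|_{J_n}^2-|h-U_n|_{J_n}^2+o(1) \tag{2}
$$

uniformly for $h$ in bounded sets.

The matrices $J_n$ need not converge. Classical smoothness conditions suffice, even under adaptive sampling.

**Proposition 1 (Smooth models).** At step $i$, let any adapted rule choose one of finitely many arms $a_i$ and observe a fresh draw from $p_{a_i,\theta}$. Assume each log-density is twice continuously differentiable in $\theta$, with a locally dominated, integrable Hessian and a centered, square-integrable score. Let $I_a(\theta)$ be minus the expected Hessian, and put $\bar I_n=n^{-1}\sum_{i\le n}I_{a_i}(\theta)$.

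Let $\hat\theta_n$ be a measurable maximizer of $L_n$ over a closed rational ball in $\Theta$, and let $J_n=-n^{-1}\nabla^2\log L_n(\hat\theta_n)$. Almost surely on $\{\liminf\lambda_{\min}(\bar I_n)>0\}$, the path is quadratic and $J_n-\bar I_n\to0$, for every sufficiently small such ball with $\theta$ in its interior.

*Proof.* Read each arm's observations from an i.i.d. sequence. The Hartman–Wintner law gives $|\nabla\log L_n(\theta)|=O(nw_n)$. The strong law and dominated convergence give

$$
\lim_{r\downarrow0}\limsup_n\sup_{|\vartheta-\theta|\le r}\|n^{-1}\nabla^2\log L_n(\vartheta)+\bar I_n\|=0.
$$

On a small ball, $\log L_n$ is therefore eventually strongly concave with modulus of order $n$. Hence $\hat\theta_n-\theta=O(w_n)$, and the maximizer is eventually interior. Taylor expansion about $\hat\theta_n$ proves (2). ∎

### 2.1 The pathwise contract

A statement holds *on almost every quadratic path* if, for Lebesgue-almost every $\theta$, it holds on all quadratic paths outside a $P_\theta$-null set. The null sets may depend on the procedure. Countably many choices of centers can be handled together, so the localization in Proposition 1 loses nothing.

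The target is a continuously differentiable map $\psi:\Theta\to\mathbb R^m$. An estimator is any adapted sequence $T_n\in\mathbb R^m$. Its normalized error and residual are

$$
Z_n=\frac{T_n-\psi(\theta)}{w_n},\qquad D_n=\frac{T_n-\psi(\hat\theta_n)}{w_n}.
$$

For exceptional sets we use a different hypothesis. An i.i.d. model is *regular* if $\theta\mapsto\sqrt{p_\theta}$ is continuously differentiable in $L_2$, with derivative $\frac12s_\theta\sqrt{p_\theta}$ and nonsingular $I_\theta=E_\theta s_\theta s_\theta^\top$ (Bickel et al. 1993). Quadratic paths are not required there.

### 2.2 Related Work

Le Cam (1953) confined superefficiency to null sets, and Hájek (1970) proved the convolution theorem. Its almost-everywhere form is Theorem 8.9 of van der Vaart (1998). These results concern marginal distributions, as do moderate-deviation efficiency bounds (Ermakov 2025). Rissanen (1986) and Barron and Hengartner (1998) give related information-theoretic bounds. Vovk (1991, 2009) studies efficiency and superefficiency from an algorithmic viewpoint.

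For sums, the cluster set goes back to Strassen (1964), and Gut (1986) treats deterministic subsequences. Here the statistic is arbitrary and the subsequence may depend on the data.

Lower bounds for unrestricted sequential procedures begin with Farrell (1964). Kirichenko and Grünwald (2020) prove a time-robust minimax iterated-logarithm bound for the Gaussian mean. Duchi and Haque (2024) cover general smooth and semiparametric models. They show that a deterministic radius valid at level $1-\alpha$ is infinitely often at least $\sqrt{(1-\alpha)/32}\,\sigma w_n$, where $\sigma$ is the efficient standard deviation.

The closest pathwise result is due to Cheng and Zhang (2026, Theorem 3.7). Through a Gaussian reduction, they show that realized interval lengths reach iterated-logarithm order infinitely often, at almost every parameter of a family of Markov decision processes. On the constructive side, Ramdas and Martinez-Taboada (2026) adopt the almost-sure half-width $\sigma w_n$ as their efficiency target.

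For adaptive regression, Lai and Wei (1982) show that consistency at a given parameter can fail without a condition relating the extreme design eigenvalues. Sternby (1977) obtains consistency at almost every parameter by a Bayesian martingale argument.

Several tools below are borrowed. Introducing a prior to prove an almost-everywhere statement is Doob's (1949) device. We apply Ville's inequality to a prior–posterior ratio, as in Waudby-Smith and Ramdas (2020). Charging errors to separate time windows is familiar from Farrell (1964) and Karp and Kleinberg (2007). The contributions claimed here are the spectral identity, its consequences for arbitrary procedures, and the sharp bounds on exceptional sets.

### 2.3 Two General Principles

The first principle says that the efficient error takes the value $u$ at an exponent cost of $|u|_H^2$, whatever else is being observed. Write $[x]_*=x$ for $x\ge0$ and $[x]_*=-\infty$ otherwise.

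**Theorem 2 (Pathwise independence).** Let $Y_n$ be any adapted Euclidean sequence. On almost every quadratic path, simultaneously for all $(u,H,y)$,

$$
\Phi_{U,J,Y}(u,H,y)=\big[\Phi_{J,Y}(H,y)-|u|_H^2\big]_*.
$$

Proof in Appendix A.

The second principle rests on a local form of Chernoff's (1952) bound. We include a proof because we need uniformity under regularity alone.

**Lemma 3 (Overlap).** In a regular model, let $\theta,\theta'$ range over a closed ball in $\Theta$, and put $\delta=|\theta'-\theta|_{I_\theta}$. Uniformly as $\delta\to0$ and $n\delta^2\to\infty$,

$$
\int p_\theta^{\otimes n}\wedge p_{\theta'}^{\otimes n}\ge\exp\{-(1+o(1))n\delta^2/8\}.
$$

Proof in Appendix A.

## 3 Three Regimes and Matching Bounds

Table 1 lists the results with their hypotheses.

| Question | Hypothesis | Parameters | Answer |
|---|---|---|---|
| Error of any estimator | Quadratic path | Almost all | Exact spectrum and cluster set |
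| Post-hoc inspection | Quadratic path | Almost all | Squared constant $\kappa(N)$ |
| Superefficiency | Regular i.i.d. model | All | Dimension $d-j$; entropy exponent $c^2$ |

*Table 1: The first two rows use Theorem 2 and the third uses Lemma 3.*

### 3.1 Arbitrary estimators: a pathwise convolution theorem

**Theorem 4 (Almost-sure convolution).** For every estimator, on almost every quadratic path and for all $z$,

$$
\Phi_Z(z)=\sup_{(u,H,v):\ v+\dot\psi(\theta)u=z}\big[\Phi_{J,D}(H,v)-|u|_H^2\big]_*,
$$

and

$$
\operatorname{Clust}(Z_n)=\bigcup_{(H,v)\in\operatorname{Clust}(J_n,D_n)}\Big(v+\sqrt{\Phi_{J,D}(H,v)}\;\dot\psi(\theta)\mathcal E_H\Big).
$$

Hájek's theorem convolves a Gaussian law with the law of a residual. Theorem 4 takes the max-plus convolution of the Gaussian exponent with the residual's spectrum, on a single path.

The proof puts a prior on $\theta$. At any time chosen from the data, the suitably localized posterior is Gaussian to logarithmic accuracy, and a few epochs later the data reveal the earlier error. Conditional Borel–Cantelli arguments then turn posterior probabilities into frequencies. Appendices A and B give the details, including proofs of the corollaries.

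**Corollary 5 (Efficiency and rigidity).** On almost every quadratic path with $\kappa(\mathbb N)=1$ and $J_n\to H$, the following hold.

1. If $Z_n$ is bounded, its cluster set contains a translate of $\dot\psi(\theta)\mathcal E_H$.
2. For every norm, $\limsup\|Z_n\|\ge\max_{u\in\mathcal E_H}\|\dot\psi(\theta)u\|$, with equality for $T_n=\psi(\hat\theta_n)$.
3. For $\psi(\theta)=\theta$, the optimal value $\limsup|Z_n|_H=1$ is attained if and only if $\limsup|D_n|_H\le1$ and
$$\kappa\{n:|D_n|_H\ge x\}\le(1-x)^2\qquad\text{for all }0<x\le1.$$

A pathwise efficient estimator must therefore stay close to maximum likelihood outside a polynomially small fraction of epochs.

### 3.2 Post-hoc times, sets and designs: exact monitoring costs

**Corollary 6 (Inspection).** For every inspection set $N$, on almost every quadratic path where $N$ is infinite,

$$
\limsup_{n\in N}|U_n|_{J_n}^2=\kappa(N).
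$$

The cost depends only on the epochs actually inspected, however they were selected.

For the next result, let $C_n\subset\mathbb R^m$ be random sets such that $\operatorname{dist}(x,C_n)$ is $\mathcal F_n$-measurable for each $x$. Define the Wald ellipsoid

$$
W_n(c)=\psi(\hat\theta_n)+cw_n\dot\psi(\hat\theta_n)\mathcal E_{J_n}.
$$

**Corollary 7 (Shape of every certificate).** On almost every quadratic path where $\psi(\theta)\in C_n$ eventually, for all $c\in(0,1)$ and $\varepsilon>0$,

$$
\kappa\Big\{n:\sup_{x\in W_n(c)}\operatorname{dist}(x,C_n)>\varepsilon w_n\Big\}\le c^2.
$$

Thus $C_n$ nearly contains $W_n(c)$ at every time in all but $K^{c^2+o(1)}$ of the first $K$ epochs. Its center, shape and width may all be random.

Now consider $y_n=x_n^\top\beta+\xi_n$, where any rule chooses $x_n$ from the past and $\xi_n$ is fresh standard normal noise. For a fixed unit vector $e$, put

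$$
G_n=\mathrm{Id}+\sum_{i\le n}x_ix_i^\top,\qquad v_n=e^\top G_n^{-1}e,\qquad \mu_n=e^\top G_n^{-1}\sum_{i\le n}x_iy_i.
$$

**Corollary 8 (Arbitrary adaptive design).** Fix any design rule and estimator. For Lebesgue-almost every $\beta$, almost surely on $\{v_n\to0,\ \sup_nv_n/v_{n+1}<\infty\}$,

$$
\limsup_n\frac{|T_n-e^\top\beta|}{\sqrt{2v_n\log\log(1/v_n)}}\ge1,
$$

with equality for $T_n=\mu_n$.

The ratio condition is automatic for bounded covariates, since $G_{n+1}\preceq(1+|x_{n+1}|^2)G_n$. No relation between the eigenvalues of $G_n$ is needed.

### 3.3 Exceptional parameters: the size of superefficiency

Let $\mathcal N(S,r)$ be the least number of sets of diameter at most $r$ that cover a bounded set $S$. Define

$$
\dim_PE=\inf\sup_i\limsup_{r\downarrow0}\frac{\log\mathcal N(S_i,r)}{\log(1/r)},\qquad
\operatorname{ldim}E=\inf\sup_i\limsup_{r\downarrow0}\frac{\log^+\log\mathcal N(S_i,r)}{\log\log(1/r)},
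$$

with infima over countable covers of $E$ by nonempty bounded sets $S_i$. The first quantity is packing dimension. The second distinguishes among zero-dimensional sets: $\operatorname{ldim}E<1$ implies $\dim_PE=0$.

Let $\sigma_1(\theta)\ge\dots\ge\sigma_d(\theta)$ be the singular values of $\dot\psi(\theta)I_\theta^{-1/2}$, padded with zeros if necessary. Put $\Lambda_\theta=\limsup|Z_n|$.

**Theorem 9 (Exceptional sets).** In a regular model, every estimator satisfies

$$
\dim_P\{\theta:P_\theta(\Lambda_\theta<\sigma_j(\theta))>0\}\le d-j,\qquad 1\le j\le d.
$$

If $\sigma_d>0$ on $\Theta$, then also

$$
\operatorname{ldim}\{\theta:P_\theta(\Lambda_\theta\le c\,\sigma_d(\theta))>0\}\le c^2,\qquad 0\le c<1.
$$

The proof is a counting argument. When two exceptional parameters separate at a given scale in a hard direction, Lemma 3 forces one of them to spend exit probability in the corresponding time window. Each parameter can afford this at few scales, and recording those scales describes it economically. Appendix C gives the argument.

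For example, knowing that a Gaussian mean lies in the middle-third Cantor set does not improve the constant $1$, except on a subset of dimension zero.

The theorem also gives the semiparametric bound. Let $\sigma(P)$ be the supremum of $\sigma_1$ at $P$ over regular one-dimensional submodels on which the target is continuously differentiable. For $a<\sigma(P)$, choose a submodel with $\sigma_1>a$ throughout. Every estimator has $\Lambda_\theta>a$ almost surely on this curve, outside a zero-dimensional set. In particular, any deterministic radius $r_n$ with positive time-uniform coverage throughout the model satisfies $\limsup r_n/w_n\ge\sigma(P)$.

## 4 Stress Tests

Simulation cannot reach these asymptotic regimes, so we test sharpness by exact constructions. Throughout, $X_i\sim N(\theta,\mathrm{Id})$ independently and $\hat\theta_n=\bar X_n$.

### 4.1 Every permitted cluster set occurs

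Let $F$ be compact and contain the unit ball centered at $v$. Take $T_n=\bar X_n+w_nD_n$ with $D_n=v$, except at the times $2^{2^i}$. At those times, let $D_n$ visit each point of a countable dense subset of $F$ infinitely often. Then $\Phi_D$ equals $1$ at $v$, $0$ on $F\setminus\{v\}$, and $-\infty$ elsewhere. Theorem 4 gives $\operatorname{Clust}(Z_n)=F$, and translation invariance extends this to every $\theta$. Corollary 5(1) is therefore the only restriction on the cluster set of a bounded error sequence.

### 4.2 The frequency and dimension bounds are sharp

For Corollary 7, take $d=1$, $c'<c$, and an infinite deterministic $N$ with $\kappa(N)<c'^2$. Use intervals centered at $\bar X_n$, with half-width $c'w_n$ on $N$ and $2w_n$ elsewhere. They cover eventually by Corollary 6, and $\kappa(N)$ can be arbitrarily close to $c^2$.

For Theorem 9, take $\psi(\theta)=\operatorname{diag}(\sigma_1,\dots,\sigma_d)\theta$ with $\sigma_j>\sigma_{j+1}$, where $\sigma_{d+1}=0$. Following Hodges, set the first $j$ coordinates of $\bar X_n$ to zero whenever their norm is at most $2w_n$, and then apply $\psi$. On the $(d-j)$-dimensional subspace $\theta_1=\dots=\theta_j=0$, this gives $\Lambda_\theta=\sigma_{j+1}$.

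### 4.3 The entropy exponent is attained

**Proposition 10.** Let $d=1$, $\psi(\theta)=\theta$ and $0<c<1$. There are a compact set $F$ with $\operatorname{ldim}F=c^2$ and an estimator such that, almost surely, $\Lambda_\theta\le c$ for $\theta\in F$ and $\Lambda_\theta=1$ for $\theta\notin F$.

*Proof.* Put $\rho_i=\exp(-i^{1/c^2})$, $h_i=\sum_{l>i}\rho_l$ and $g_i=\rho_i-h_i$. Then $h_i\sim\rho_{i+1}=o(\rho_i)$. Choose $i_0\ge3$ so that $h_i\le\rho_i/4$ for $i\ge i_0$, and let

$$
F=\Big\{\sum_{i\ge i_0}b_i\rho_i:\ b_i\in\{0,1\}\Big\}.
$$

At level $i$, this set is covered by $2^{i-i_0+1}$ intervals of length $h_i$, with gaps at least $g_i$.

Let $n_i=\lceil8g_i^{-2}\log(i\log^2i)\rceil$. For $n_i\le n<n_{i+1}$, report the midpoint of the level-$i$ interval nearest to $\bar X_{n_i}$ if $\operatorname{dist}(\bar X_n,F)\le2w_n$. In all other cases report $\bar X_n$. For $\theta\notin F$, the estimator is eventually the sample mean.

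For $\theta\in F$, the midpoint is eventually used. Since

$$
P_\theta(|\bar X_{n_i}-\theta|\ge g_i/2)\le\frac2{i\log^2i},
$$

the chosen interval is eventually correct. Also $\ell_{n_i}\sim c^{-2}\log i$, so $w_{n_i}\sim\rho_i/(2c)$. The error is thus at most $h_i/2\sim cw_{n_{i+1}}\le cw_n$.

Theorem 9 gives $\operatorname{ldim}F\le c^2$. Conversely, every countable cover of $F$ has a member $S$ of positive outer measure under independent fair digits. Then $\mathcal N(S,g_i/2)\ge\mathrm{const}\cdot2^i$, while $\log(2/g_i)\sim i^{1/c^2}$. Hence $\operatorname{ldim}F\ge c^2$. ∎

## 5 Discussion and Conclusion

At almost every parameter, the iterated-logarithm ellipsoid is determined by the experiment. An estimator with bounded normalized error can translate it or add to it, but cannot remove any part of it. In regular models, improving its constants confines the parameter to a small set, whose largest possible size is given by Theorem 9.

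The results are first-order and asymptotic, in fixed dimension. They do not address the finite-horizon dependence on a growing number of coordinates studied by Shihab and Habib. The convolution identity allows dependent data, but the finer bounds on exceptional sets are proved only for i.i.d. models.

## Appendix A: Proofs of the General Principles

### A.1 A selection lemma

We use two conditional Borel–Cantelli facts. Let $(\mathcal H_k)$ be a filtration, let $\xi_k\in[0,1]$, and put $\bar\xi_k=E[\xi_k\mid\mathcal H_k]$.

**(BC1)** Almost surely, $\sum\bar\xi_k<\infty$ implies $\sum\xi_k<\infty$. Adaptedness is unnecessary, because $E\sum_k\xi_k\mathbf 1\{\sum_{l\le k}\bar\xi_l\le C\}\le C$ for every $C$.

**(BC2)** If each $\xi_k$ is $\mathcal H_{k+q}$-measurable for a fixed $q$, then almost surely $\sum\bar\xi_k=\infty$ implies $\sum\xi_k=\infty$. For $q=1$ this is Lévy's theorem (Doob 1953, Chapter VII). For general $q$, apply that case on each residue class modulo $q$.

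**Lemma 11.** Let $N$ be an inspection set. On almost every quadratic path, the following hold for all rational $s\ge0$, $a>0$, $\varepsilon>0$ and $u\in\mathbb Q^d$.

(a) If $\Sigma_{s+a}(N)<\infty$, then $\Sigma_s\{n\in N:|U_n|_{J_n}^2\ge a+\varepsilon\}<\infty$.

(b) If $\Sigma_{s+a}(N)=\infty$ and $\limsup_{n\in N}|u|_{J_n}^2<a$, then $\Sigma_s\{n\in N:|U_n-u|\le3\varepsilon\}=\infty$.

*Proof.* Fix $s,a,\varepsilon,u$, a closed rational ball $\Theta_0\subset\Theta$, and an integer $R\ge2(|u|+\varepsilon)$. Draw $\theta$ uniformly from $\Theta_0$ and the data from $P_\theta$, and write $\mathbb P$ for the joint law. Call an outcome *good* if it is quadratic, $\theta$ is interior to $\Theta_0$, and $\sup_n|U_n|\le R/4$. It suffices to prove both claims for good outcomes outside a $\mathbb P$-null set. Fubini's theorem and a countable union over the fixed choices then give the lemma.

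*Localization.* Define

$$
\Gamma_n=\Theta_0\cap\bigcap_{i\le n}\bar B(\hat\theta_i,Rw_i),\qquad
\mathcal G_n=\mathcal F_n\vee\sigma(\mathbf 1\{\theta\in\Gamma_i\}:i\le n).
$$

The sets $\Gamma_n$ decrease. By Bayes' formula, on $\{\theta\in\Gamma_n\}$ the conditional density of the parameter given $\mathcal G_n$ is

$$
L_n(\vartheta)\mathbf 1_{\Gamma_n}(\vartheta)\Big/\int_{\Gamma_n}L_n. \tag{3}
$$

The same formula holds at a stopping time, by splitting over its finite values. On good outcomes, $\theta\in\Gamma_n$ for every $n$. Since $w_n$ is nonincreasing, we also have, eventually,

$$
\bar B(\theta,\tfrac34Rw_n)\subset\Gamma_n\subset\bar B(\theta,2Rw_n). \tag{4}
$$

Let $\nu_k=\inf\{n:t_n\ge2^k\}$, and put

$$
\tau_k=\nu_{k+1}\wedge\inf\{n\ge\nu_k:n\in N\},\qquad
\mathcal H_k=\mathcal G_{\tau_k},\qquad
V_k=\{\tau_k<\nu_{k+1},\ \theta\in\Gamma_{\tau_k}\}.
$$

The stopping times $\tau_k$ are nondecreasing and $V_k\in\mathcal H_k$. On good outcomes, $V_k$ occurs exactly when $N$ meets epoch $k$.

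*Proof of (a).* On $V_k$, write $\tau=\tau_k$. For $n\ge\tau$, let $\bar L_n$ be the Lebesgue average of $L_n$ over $\Gamma_\tau$. Set

$$
B_k=V_k\cap\{\bar L_n/L_n(\theta)\ge k^a\text{ for some }n\ge\tau\}.
$$

Under $P_\vartheta$, the mixture of likelihood ratios $\bar L_n/L_n(\vartheta)$ is a nonnegative supermartingale from time $\tau$ onward. Ville's inequality and (3) give

$$
\mathbb P(B_k\mid\mathcal H_k)\le\mathbf 1_{V_k}\int_{\Gamma_\tau\cap\{L_\tau>0\}}\frac{L_\tau(\vartheta)}{\operatorname{vol}(\Gamma_\tau)\bar L_\tau}\cdot\frac{k^{-a}\bar L_\tau}{L_\tau(\vartheta)}\,d\vartheta\le k^{-a}\mathbf 1_{V_k}.
$$

By (BC1), $\Sigma_{s+a}(N)<\infty$ implies $\sum k^{-s}\mathbf 1_{B_k}<\infty$ almost surely.

Now take a good outcome, a large $k$, and a time $n\in N$ in epoch $k$ with $|U_n|_{J_n}^2\ge a+\varepsilon$. By (2), for a small $\zeta>0$ independent of $k$,

$$
\log\frac{L_n(\vartheta)}{L_n(\theta)}\ge(a+\varepsilon/2)\ell_n\qquad\text{on }\bar B(\hat\theta_n,\zeta w_n).
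$$

We have $w_n\le w_\tau\le\sqrt2\,w_n$. By (4), this ball lies in $\Gamma_\tau$ and occupies a fraction of it that is bounded away from zero. Hence $B_k$ occurs, which proves (a).

*Proof of (b).* On $V_k\cap\{\nu_{k+q}<\infty\}$,

$$
w_{\nu_{k+q}}^2/w_{\tau_k}^2\le2^{1-q}(1+\log q).
$$

Fix $q$ so that the right side is at most $(\varepsilon/R)^2$, and write $\tau=\tau_k$, $\nu=\nu_{k+q}$. Let $A_k$ be the event that $V_k$ occurs together with at least one of

$$
\nu=\infty,\qquad\theta\notin\Gamma_\nu,\qquad|\hat\theta_\tau-\hat\theta_\nu-w_\tau u|\le2\varepsilon w_\tau.
$$

Then $A_k\in\mathcal G_\nu\subset\mathcal H_{k+q}$. Whenever $\theta\in\Gamma_\nu$, we have $|\hat\theta_\nu-\theta|\le\varepsilon w_\tau$. Consequently $A_k$ contains $V_k\cap\{|U_\tau-u|\le\varepsilon\}$, and on good outcomes $A_k$ implies $|U_\tau-u|\le3\varepsilon$.

Evaluate (3) on a good outcome in $V_k$, using coordinates $\vartheta=\theta+w_\tau h$ about the realized parameter. By (2) and (4), the density is proportional to

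$$
\exp\{-\ell_\tau(|h-U_\tau|_{J_\tau}^2+o(1))\}
$$

on a set lying between the centered balls of radii $3R/4$ and $2R$. The integral of this expression is at most $e^{o(\ell_\tau)}$.

The condition $|(\hat\theta_\tau-\vartheta)/w_\tau-u|\le\varepsilon$ describes the ball of radius $\varepsilon$ about $h=U_\tau-u$, which lies inside that set. By the hypothesis of (b), on a smaller concentric ball of fixed radius we have $|h-U_\tau|_{J_\tau}^2\le a'$, for some $a'<a$ and all large $k$. Thus $\mathbb P(A_k\mid\mathcal H_k)\ge k^{-a}\mathbf 1_{V_k}$ eventually. Applying (BC2) to $k^{-s}\mathbf 1_{A_k}$ proves (b). ∎

### A.2 Proof of Theorem 2

Apply Lemma 11 to the countably many sets $N_O=\{n:(J_n,Y_n)\in O\}$, where $O$ is a rational open ball. If $(H,y)$ is not a cluster point, both sides of the identity are $-\infty$. Otherwise $H$ is positive definite. Put $\phi=\Phi_{J,Y}(H,y)\ge0$ and $b=|u|_H^2$.

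*Upper bound.* The bound is immediate if $b=0$. Otherwise choose rationals $a,\varepsilon>0$ and $s\ge0$ with $a+\varepsilon<b$ and $s+a>\phi$. A small ball $O\ni(H,y)$ has $\Sigma_{s+a}(N_O)<\infty$. By part (a), the visits to a small neighborhood of $(u,H,y)$ have finite $\Sigma_s$. If $b>\phi$, we can take $s=0$, so there are finitely many visits. If $b\le\phi$, let $a\uparrow b$ and $s\downarrow\phi-b$.

*Lower bound.* If $b<\phi$, choose rationals $a>b$ and $s\ge0$ with $s+a<\phi$. Every $O\ni(H,y)$ has $\Sigma_{s+a}(N_O)=\infty$. Apply part (b) with $O$ and $\varepsilon$ small and with a rational vector close to $u$. The visits to every neighborhood of $(u,H,y)$ then have infinite $\Sigma_s$. Let $a\downarrow b$ and $s\uparrow\phi-b$.

If $b=\phi>0$, the points $(\lambda u,H,y)$ with $0\le\lambda<1$ are cluster points, and so is their limit. If $b=\phi=0$, boundedness of $U_n$ gives a cluster point $(u',H,y)$, and the upper bound forces $u'=0$. In both cases the spectrum at $(u,H,y)$ is at least zero. ∎

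### A.3 Proof of Lemma 3

Put $x=\sqrt{p_\theta}$, $y=\sqrt{p_{\theta'}}$ and $\rho=\int xy$. Regularity gives $\|y-x\|_2^2\sim\delta^2/4$ uniformly, so $\rho=1-(1+o(1))\delta^2/8$. Let $Q$ have density $xy/\rho$, and put $\lambda=\log(y/x)$. By Jensen's inequality,

$$
\int p_\theta^{\otimes n}\wedge p_{\theta'}^{\otimes n}=\rho^nE_{Q^{\otimes n}}e^{-|\sum_i\lambda(X_i)|}\ge\rho^n\exp\Big\{-n|E_Q\lambda|-\sqrt{nE_Q\lambda^2}\Big\}.
$$

Since $xy\lambda^2\le2xy(\cosh\lambda-1)=(y-x)^2$, the square root is $O(\sqrt n\,\delta)=o(n\delta^2)$. It remains to show that $E_Q\lambda=o(\delta^2)$.

For $z\ge0$,

$$
0\le\sinh z-z\le\sinh z-2\tanh(z/2)=(\cosh z-1)\tanh(z/2).
$$

Hence $|y^2-x^2-2xy\lambda|\le|y-x|^3/(x+y)$. This also holds where $xy=0$, with $xy\lambda$ and $0/0$ read as zero. Because $\int(y^2-x^2)=0$,

$$
\frac{2\rho|E_Q\lambda|}{\delta^2}\le\int\Big(\frac{y-x}{\delta}\Big)^2\frac{|y-x|}{x+y}.
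$$

From any sequence of pairs with $\delta\to0$, extract a subsequence along which $\theta,\theta'\to\theta_*$, $(\theta'-\theta)/\delta\to h$, and $x,y\to\sqrt{p_{\theta_*}}$ almost everywhere. The first factor converges in $L_1$ to $\frac14(h^\top s_{\theta_*})^2p_{\theta_*}$. The second is at most one and tends to zero where $p_{\theta_*}>0$. The integral therefore tends to zero. As the sequence was arbitrary, the convergence is uniform. ∎

## Appendix B: Convolution and Monitoring

**Proof of Theorem 4.** On quadratic paths, $Z_n=D_n+\dot\psi(\theta)U_n+o(1)$. Late visits of $(U_n,J_n,D_n)$ near $(u,H,v)$ are thus visits of $Z_n$ near $v+\dot\psi(\theta)u$. Therefore

$$
\Phi_Z(z)\ge\sup_{v+\dot\psi(\theta)u=z}\Phi_{U,J,D}(u,H,v).
$$

Conversely, let $z$ be a cluster point and $\varepsilon\le1$. At late times with $|Z_n-z|<\varepsilon$, the triple lies in a fixed compact set and satisfies $|D_n+\dot\psi(\theta)U_n-z|\le2\varepsilon$. By (1), some point satisfying these two constraints has spectrum at least $\Phi_Z(z)$. Let $\varepsilon\downarrow0$. Compactness and upper semicontinuity give the reverse inequality, which is trivial when $z$ is not a cluster point.

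Theorem 2 with $Y_n=D_n$ now gives the spectrum. Its nonnegative set is the stated union. ∎

**Proof of Corollary 5.** Since $J_n\to H$, we have $\Phi_{J,D}(H,v)=\Phi_D(v)$. The sequences $Z_n$ and $D_n$ are either both bounded or both unbounded. If they are bounded, (1) gives a point $v$ with $\Phi_D(v)=1$, which proves part 1. Part 2 follows from $\max(\|v+z\|,\|v-z\|)\ge\|z\|$, and from $D_n=0$ for the plug-in estimator.

For part 3, in the bounded case Theorem 4 gives

$$
\limsup|Z_n|_H=\max_{v\in\operatorname{Clust}(D_n)}\Big(|v|_H+\sqrt{\Phi_D(v)}\Big).
$$

This equals one exactly when every cluster point satisfies $|v|_H\le1$ and $\Phi_D(v)\le(1-|v|_H)^2$. By (1) and the definition of $\Phi_D$, that is the stated condition. ∎

**Proof of Corollary 6.** Take $Y_n=\mathbf 1\{n\in N\}$. By Theorem 2, the cluster points of $(U_n,J_n)$ along $N$ are the pairs with $|u|_H^2\le\Phi_{J,Y}(H,1)$. By (1), the maximum of the right side over $H$ is $\kappa(N)$. ∎

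**Proof of Corollary 7.** We may take $\varepsilon$ rational. Fix rationals $c^2<a'<a$. For $u\in\mathbb Q^d$, let $N_u$ be the inspection set defined by

$$
|u|_{J_n}^2\le a',\qquad\operatorname{dist}\big(\psi(\hat\theta_n)-w_n\dot\psi(\hat\theta_n)u,\ C_n\big)>\varepsilon w_n/2.
$$

On a quadratic path, $J_n$, $J_n^{-1}$ and $\dot\psi(\hat\theta_n)$ are eventually bounded. A finite rational net therefore shows that finitely many $N_u$ cover all late times in the set displayed in the corollary.

Suppose $\Sigma_a(N_u)=\infty$. Lemma 11(b) with $s=0$ gives a subsequence of $N_u$ along which $U_n\to u$. Since

$$
\psi(\theta)=\psi(\hat\theta_n)-w_n\dot\psi(\hat\theta_n)U_n+o(w_n),
$$

coverage then fails infinitely often. On a path with eventual coverage, every $N_u$ thus has $\kappa(N_u)\le a$. Let $a\downarrow c^2$. ∎

**Proof of Corollary 8.** Give $\beta$ a standard normal prior, put $\theta=e^\top\beta$, and integrate out the orthogonal component. This produces a one-parameter experiment. For every design rule the posterior of $\theta$ is $N(\mu_n,v_n)$, so

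$$
\log L_n(\vartheta)=-\frac{(\vartheta-\mu_n)^2}{2v_n}+\frac{\vartheta^2}{2}+\text{const}.
$$

Take $t_n=\max(16,1/v_n)$, $\hat\theta_n=\mu_n$ and $J_n=1$. Then (2) holds whenever $v_n\to0$.

It remains to bound $U_n$. For $k\ge5$, condition on the data at $\nu_k=\inf\{n:t_n\ge2^k\}$, when this time is finite. The variable $\theta-\mu_{\nu_k}$ is centered normal with variance at most $2^{-k}$, and $\mu_n-\mu_{\nu_k}$ is its conditional expectation at time $n\ge\nu_k$. Doob's inequality for exponentials gives

$$
\mathbb P\Big(\nu_k<\infty,\ \sup_{n\ge\nu_k}|\mu_n-\theta|>2x\Big)\le4e^{-2^kx^2/2}.
$$

With $x^2=4\cdot2^{-k}\log k$, these probabilities are summable. Hence $U_n$ is bounded almost surely on $\{v_n\to0\}$. Apply Corollary 5(2), and then Fubini's theorem to restore the integrated coordinates. ∎

## Appendix C: Proof of Theorem 9

Randomized estimators are included by appending an independent uniform variable to each observation.

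**Step 1: a countable cover.** Let $\theta_*$ belong to the first exceptional set. Choose rationals $0<a<b<\sigma_j(\theta_*)$ with $P_{\theta_*}(\Lambda_{\theta_*}<a)>0$, and a rational $\gamma$ with $(a/b)^2<\gamma<1$. For the second exceptional set take $j=d$. There, any rational $\gamma\in(c^2,1)$ can be prescribed before choosing $a$ and $b$.

There is a $j$-dimensional subspace $V$ on which $|\dot\psi(\theta_*)h|\ge\sigma_j(\theta_*)|h|_{I_{\theta_*}}$. By continuity, there are $\zeta>0$ and a closed rational ball $\Theta_0\ni\theta_*$ in $\Theta$ such that

$$
|\psi(\theta')-\psi(\theta)|\ge b\,|\theta'-\theta|_{I_\theta} \tag{5}
$$

whenever $\theta,\theta'\in\Theta_0$ and $\operatorname{dist}(\theta'-\theta,V)\le\zeta|\theta'-\theta|$. Let $\Pi$ be $1/\zeta$ times the orthogonal projection onto $V^\perp$. Every pair in $\Theta_0$ that violates (5) then satisfies

$$
|\Pi(\theta'-\theta)|\ge|\theta'-\theta|. \tag{6}
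$$

For each tuple $(a,b,\gamma,\Theta_0)$ arising in this way, fix one such $\Pi$ of rank $d-j$. The exceptional set is covered by the countably many sets

$$
S=\big\{\theta\in\Theta_0:\ P_\theta(|T_n-\psi(\theta)|\le aw_n\text{ for all }n\ge n_0)\ge\eta\big\},
$$

with $n_0\in\mathbb N$ and rational $\eta>0$. We bound the covering numbers of one such $S$.

**Step 2: exit probabilities.** Fix $a'>a$ with $(a'/b)^2<\gamma$, and an integer $R\ge4$. Put $r_i=R^{-i}$ and

$$
\tau_\theta=\inf\{n\ge n_0:|T_n-\psi(\theta)|>a'w_n\},\qquad
q_i(\theta)=P_\theta\big(R^{2i}/i<\tau_\theta\le iR^{2i}\big).
$$

Any time belongs to at most $1+\log_RK$ of the first $K$ windows. Therefore

$$
\sum_{i\le K}q_i(\theta)\le1+\log K. \tag{7}
$$

*Claim.* There is $i_0$ with the following property. If $i\ge i_0$, and $\theta,\theta'\in S$ satisfy (5) and $r_{i+1}/2<|\theta'-\theta|\le r_i$, then $\max\{q_i(\theta),q_i(\theta')\}\ge i^{-\gamma}$.

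All estimates below are uniform over such pairs as $i\to\infty$. Put $\delta=|\theta'-\theta|_{I_\theta}\asymp r_i$. Let $n_1=\lfloor R^{2i}/i\rfloor$, and let $n_2$ be the first time with $2a'w_{n_2}<b\delta$. Then

$$
n_2\delta^2\sim8(a'/b)^2\log i,
$$

so $n_0\le n_1<n_2\le iR^{2i}$ for large $i$.

Let $G$ be the event that $|T_n-\psi(\theta)|\le aw_n$ for $n_0\le n\le n_1$. It depends on the first $n_1$ observations, and $P_\theta(G)\ge\eta$. Since $|\psi(\theta')-\psi(\theta)|=O(r_i)=o(w_{n_1})$, both $\tau_\theta$ and $\tau_{\theta'}$ exceed $n_1$ on $G$. By (5), the balls of radius $a'w_{n_2}$ about $\psi(\theta)$ and $\psi(\theta')$ are disjoint, so at least one exit time is at most $n_2$. Consequently

$$
\begin{aligned}
q_i(\theta)+q_i(\theta')&\ge\int_Gp_\theta^{\otimes n_2}\wedge p_{\theta'}^{\otimes n_2}\\
&\ge\Big(\int_Gp_\theta^{\otimes n_1}\wedge p_{\theta'}^{\otimes n_1}\Big)\Big(\int p_\theta^{\otimes(n_2-n_1)}\wedge p_{\theta'}^{\otimes(n_2-n_1)}\Big).
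\end{aligned}
$$

The total variation distance after $n_1$ observations is at most $\sqrt{n_1}\,\|\sqrt{p_\theta}-\sqrt{p_{\theta'}}\|_2=o(1)$. The first factor is thus at least $\eta-o(1)$. Overlap is nonincreasing in the sample size, so Lemma 3 at $n_2$ bounds the second factor below by $i^{-(a'/b)^2-o(1)}$. The product eventually exceeds $2i^{-\gamma}$, which proves the claim.

**Step 3: counting.** Call $i$ *costly* for $\theta$ if $q_i(\theta)\ge i^{-\gamma}$. By (7), each $\theta$ has at most $B_K=K^\gamma(1+\log K)$ costly indices up to $K$. Partition $S$ according to the set of these indices. There are at most $(K+1)^{B_K}$ classes.

Consider a subset of one class with diameter at most $r_i$, where $i_0\le i<K$. Choose in it a maximal family of points at mutual distance greater than $r_{i+1}/2$. This splits the subset into pieces of diameter at most $r_{i+1}$, one for each chosen point. Volume comparison gives the following bounds, with $C\ge1$ independent of $R$.

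- There are always at most $(CR)^d$ chosen points.
- If $i$ is not costly for the class, the claim shows that every two chosen points violate (5), and hence satisfy (6). Their images under $\Pi$ are $r_{i+1}/2$-separated, in a set of diameter at most $\|\Pi\|r_i$ and dimension $d-j$. There are at most $(CR)^{d-j}$ of them. When $j=d$, there is only one.

Start from a fixed cover of $\Theta_0$ at scale $r_{i_0}$, multiply these bounds over scales, and sum over classes. This gives

$$
\log\mathcal N(S,R^{-K})\le K(d-j)\log(CR)+O(K^\gamma\log^2K).
$$

Monotonicity of covering numbers handles the intermediate radii. The upper box dimension of $S$ is therefore at most $(d-j)\log(CR)/\log R$. Letting $R\to\infty$ proves the first assertion.

When $j=d$, the linear term vanishes, and

$$
\limsup_{r\downarrow0}\frac{\log^+\log\mathcal N(S,r)}{\log\log(1/r)}\le\gamma.
$$

For the second exceptional set, $\gamma$ can be taken arbitrarily close to $c^2$. This proves the second assertion. ∎
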